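# Near-Optimal Guarantees for Low-Rank Approximation in General Matrix Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated singular value decomposition is a best low-rank approximation in every unitarily invariant norm. We determine how well one can compete with the best rank-$r$ matrix in far more general norms. One algorithm, which only evaluates the norm, comes within a factor $\tilde O(r)$ in every cross norm and $\tilde O(\sqrt r)$ in every operator norm, using rank $O(r\log r)$. For the max-norm and all other factorization norms, one convex program gives a factor $1+\epsilon$ with rank $O(r/\epsilon)$. These factors do not depend on the dimensions or the scale of the matrix. Unconditional query lower bounds match the first two up to logarithms, and match the trade-off behind the third including its constant.

## 1 Introduction

Given a matrix $Y\in\mathbb R^{n\times m}$, a norm $\|\cdot\|$ and a rank $r\ge1$, let
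$$\mathrm{OPT}_r(Y)=\min_{\operatorname{rank}M\le r}\|Y-M\|.$$
We want to compute a matrix $\hat X$, of rank not much larger than $r$, with $\|Y-\hat X\|\le C\cdot\mathrm{OPT}_r(Y)$. We call $C$ the *ratio*. For unitarily invariant norms the truncated SVD has ratio one (Eckart and Young, 1936; Mirsky, 1960). Other norms have mostly been treated one family at a time, with particular attention to entrywise losses.

Foygel and Srebro (2011) approach low-rank reconstruction through a generic argument. On rank-$r$ matrices, the max-norm is within a factor $\sqrt r$ of the largest entry magnitude, and the trace-norm is within $\sqrt r$ of the Frobenius norm. A norm ball can therefore stand in for the rank constraint. The resulting excess error is additive and proportional to the scale of the matrix.

Both comparisons are between two *cross norms* over the same pair of spaces, meaning norms that, like their duals, are multiplicative on rank-one matrices. We show that this property alone suffices to approximate a given matrix efficiently with *relative* error. We also find the best possible ratio.

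| Class of norms | Rank of $\hat X$ | Ratio obtained | Lower bound for polynomially many queries |
|---|---|---|---|
| Cross norms | $O(r\log r)$ | $O(r\log^2r)$ | $r/2$, even with rank $n/2$ |
| Ideal norms, including all operator norms | $O(r\log r)$ | $O(\sqrt r\log^{3/2}r)$ | $\Omega(\sqrt{r/\log n})$, even with rank $n/2$ |
| Factorization norms, including the max-norm | any $k\ge r$ | $(1+\epsilon)\frac{k+1}{k+1-r}$ | $(1-\epsilon)\frac{k+1}{k+1-r}$ |

The lower bounds concern the worst norm in each class, in the parameter ranges of Theorem 3.

A general norm has no singular vectors, so our first algorithm uses eigenvectors. It takes a dual certificate $G$ for the current error and adds leading eigenvectors of $YG^T$ to the column space. The analysis compares the zeros of $\det(I+\sum_tz_tYG_t^T)$ with its growth. Our second algorithm reweights the rows and columns so as to minimize the product of the leading singular values, and then truncates the SVD.

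**Notation.** We write $|X|_2$ for the Euclidean or Frobenius norm, $\|X\|_{\rm sp}$ for the spectral norm, $\|X\|_\Sigma$ for the trace-norm, and $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values. The dual of $\|\cdot\|$ under $\langle X,G\rangle=\operatorname{tr}(XG^T)$ is $\|\cdot\|_*$. We assume $n\ge m$. Logarithms are natural, and inside $O(\cdot)$ we read $\log r$ as $\log 2r$.

## 2 Cross Norms, Ideal Norms and Factorization Norms

**Definition 1.** A norm on $\mathbb R^{n\times m}$ is a **cross norm** if there are norms $\|\cdot\|_E$ on $\mathbb R^n$ and $\|\cdot\|_F$ on $\mathbb R^m$ such that, for all vectors $u,v,f,g$,
$$\|uv^T\|=\|u\|_E\|v\|_F,\qquad \|fg^T\|_*=\|f\|_{E^*}\|g\|_{F^*}.$$

These are the reasonable cross norms of tensor product theory (Ryan, 2002). The two identities give $\|G^Tu\|_{F^*}\le\|G\|_*\|u\|_E$ and $\|Xg\|_E\le\|X\|\|g\|_{F^*}$. Hence
$$\|XG^T\|_{E\to E}\le\|X\|\,\|G\|_*.\tag{1}$$

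**Definition 2.** A cross norm is an **ideal norm** if $\|SX\|\le\|S\|_{E\to E}\|X\|$ for all $S\in\mathbb R^{n\times n}$ and all $X$.

We need this property on one side only. Examples are the operator norm and the nuclear norm between any two normed spaces, the entrywise $\ell_p$ norms, and $(\sum_j\|Xe_j\|_E^p)^{1/p}$ for any $E$.

**Definition 3.** Let $\mathcal A$ and $\mathcal B$ be compact convex sets of positive semidefinite matrices, of sizes $n\times n$ and $m\times m$, each containing a positive definite matrix. Their **factorization norm** is
$$\|X\|=\min\left\{t\ge0:\begin{pmatrix}tA&X\\X^T&tB\end{pmatrix}\succeq0\text{ for some }A\in\mathcal A,\ B\in\mathcal B\right\}.$$

For positive definite $A,B$, the condition says $\|A^{-1/2}XB^{-1/2}\|_{\rm sp}\le t$. The constraints $A_{ii},B_{jj}\le1$ give the max-norm, and $\operatorname{tr}A,\operatorname{tr}B\le1$ give the trace-norm. Other linear constraints on the diagonals give the weighted trace-norms and the local max norms of Foygel, Srebro and Salakhutdinov (2012).

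A general norm is presented by an oracle that evaluates it, together with a number $b$ such that $2^{-b}|X|_2\le\|X\|\le2^b|X|_2$. For a factorization norm we also have membership oracles for $\mathcal A$ and $\mathcal B$. We assume that each set lies between $\{0\preceq A\preceq2^{-b}I\}$ and $\{0\preceq A\preceq2^bI\}$. (Closing the sets downward does not change the norm.) An algorithm is *efficient* if it uses $\mathrm{poly}(n,b)$ oracle calls and real arithmetic operations, with Schur and singular value decompositions available as primitives. Appendix B explains how the convex programs below are solved in this model.

We begin with a crude bound, whose ratio depends on the rank of the input.

**Lemma 1.** *For any cross norm and any $X$ of rank $R$, one can efficiently find $X'$ of rank at most $r$ with $\|X-X'\|\le4R^5\,\mathrm{OPT}_r(X)$.*

*Proof.* Assume $R>r$. By ellipsoidal rounding, compute a Euclidean norm $|\cdot|$ on the column space of $X$ with $|u|\le\|u\|_E\le2R^{3/2}|u|$. Do the same for $F$ on the row space. Let $X=\sum_{l\le R}s_lu_lv_l^T$ be the SVD for these Euclidean structures, and let $X'$ consist of its first $r$ terms. Then $\|X-X'\|\le4R^4s_{r+1}$.

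By Hahn–Banach, the coordinate functionals of the two orthonormal bases extend to $f_i\in E^*$ and $g_j\in F^*$ of norm at most one. Let $M$ have rank at most $r$. The matrix $(f_i^T(X-M)g_j)_{i,j\le r+1}$ equals $\operatorname{diag}(s_1,\dots,s_{r+1})$ minus a singular matrix, so its spectral norm is at least $s_{r+1}$. Its entries are bounded by $\|X-M\|$. Thus $s_{r+1}\le R\|X-M\|$. ∎

## 3 Approximation Guarantees

The upper bounds below hold for every matrix $Y$.

**Theorem 1.** *There is an efficient deterministic algorithm that, given $Y$, $r$ and a cross norm, returns $\hat X$ of rank $O(r\log r)$ with the following guarantees.*

*a. **Cross norms.** $\ \|Y-\hat X\|\le O(r\log^2r)\cdot\mathrm{OPT}_r(Y)$.*

*b. **Ideal norms.** If the norm is ideal, then $\|Y-\hat X\|\le O(\sqrt r\log^{3/2}r)\cdot\mathrm{OPT}_r(Y)$.*

*It also returns a matrix of rank at most $r$ with ratio $O(r^8)$. All implied constants are absolute.*

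**Theorem 2.** *Fix a factorization norm, an integer $k<\operatorname{rank}Y$, and $\epsilon\in(0,1]$. The function*
$$\Phi(A,B)=\sum_{l=1}^{k+1}\log s_l\big(A^{-1/2}YB^{-1/2}\big)$$
*is convex on positive definite pairs. Let $(A,B)$ minimize it, to within $\epsilon^2/9$, over such pairs in $\mathcal A\times\mathcal B$. Put*
$$\hat X=A^{1/2}\big[A^{-1/2}YB^{-1/2}\big]_kB^{1/2},$$
*where $[\cdot]_k$ is a rank-$k$ truncated SVD. Then, for all $r\le k$ simultaneously,*
$$\|Y-\hat X\|\le(1+\epsilon)\,\frac{k+1}{k+1-r}\,\mathrm{OPT}_r(Y).$$
*The matrix $\hat X$ can be computed in $\mathrm{poly}(n,b,\log(1/\epsilon))$ steps.*

**Remark 1.** In the max-norm, this gives ratio $1+\epsilon$ at rank $O(r/\epsilon)$, and ratio $(1+\epsilon)(r+1)$ at rank $r$.

**Remark 2.** In a reconstruction problem, $Y$ may be any estimate of an unknown rank-$r$ matrix $M$. An algorithm with ratio $C$ turns it into a low-rank estimate with $\|\hat X-M\|\le(1+C)\|Y-M\|$.

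**Theorem 3.** *Consider a randomized algorithm with unlimited computation that makes at most $Q$ oracle calls. In each case below there is an $n\times n$ instance, with $b=O(\log n)$, on which the stated bound holds with probability at least $1/2$. Here $c>0$ is an absolute constant.*

*a. **Cross norms.** If $r\le n/2$, the output has rank at most $n/2$, and $Q+1\le\frac14e^{cn/r}$, then the ratio is at least $r/2$.*

*b. **Operator norms.** If $r\le n/2$ and the output has rank at most $n/2$, then the ratio is at least*
$$\frac14\sqrt{\frac{r}{\log(8n(Q+1))}}.$$

*c. **Factorization norms.** Let $n=k+1>r$ and $\epsilon\in(0,1)$. If the output has rank at most $k$ and $Q+1\le\frac14e^{\epsilon^2(k+1-r)/8}$, then the ratio is at least $(1-\epsilon)\frac{k+1}{k+1-r}$.*

**Remark 3.** Some assumption on the norm is necessary. For arbitrary norms, the proof of part a gives a lower bound $\Omega(\sqrt{n/\log(Q+2)})$ already at $r=1$.

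We prove Theorem 1 in Section 3.1, Theorem 2 in Section 3.2, and Theorem 3 in Section 3.3.

### 3.1 Proof of Theorem 1: eigenvectors from dual certificates

Suppose first that we know an integer $q\ge1$ and a number $\kappa\ge1$ such that, for some unknown $\sigma>0$,
$$Y=M+Z,\qquad\operatorname{rank}M\le q,\qquad\|Z\|\le\sigma,\qquad\|Y\|\le\kappa\sigma.\tag{2}$$
Let $L$ be the least positive integer with $L\ge2q\log(2+\kappa\sqrt L)$. Then $L\ge\max\{q,3\}$ and $L=O(q\log(2q\kappa))$.

**The basic procedure.** Start with $W_0=\{0\}$. For $t=1,2,\dots$, let $d_t$ be the distance from $Y$ to the matrices whose columns lie in $W_{t-1}$, and do the following.

1. If $d_t=0$ or $\dim W_{t-1}\ge L$, stop. Return $X$ with columns in $W_{t-1}$ and $\|Y-X\|\le2d_t$.
2. Find $G_t$ with $\|G_t\|_*\le1$, $G_t^TW_{t-1}=\{0\}$ and $\langle Y,G_t\rangle\ge d_t/2$. Such a matrix exists by duality. Put $T_t=YG_t^T$.
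3. List the eigenvalues of $T_t$ with algebraic multiplicity, $|\lambda_1|\ge|\lambda_2|\ge\cdots$, padding with zeros. Let $j_t$ attain $\Lambda_t=\max_{1\le j\le L}j|\lambda_j|$.
4. Take a real $T_t$-invariant subspace $V_t$, of dimension $j_t$ or $j_t+1$, on which all eigenvalues have modulus at least $|\lambda_{j_t}|$. Set $W_t=W_{t-1}+V_t$.

An ordered real Schur decomposition provides $V_t$. The possible extra dimension keeps a conjugate pair together. Since $\operatorname{tr}T_t>0$, we have $\Lambda_t>0$. So $T_t$ is invertible on $V_t$ and vanishes on $W_{t-1}$, and the sum in step 4 is direct. The procedure therefore stops after at most $L$ rounds, with dimension at most $2L$.

For the analysis, rescale so that $\sigma=1$. Put
$$\rho=\tfrac12\ \text{ in case a},\qquad\rho=\tfrac1{10}\sqrt L\ \text{ in case b}.$$
The structure of the norm enters only through the next lemma, which is proved in Appendix A.

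**Lemma 2.** *Let $G_1,\dots,G_J$ be real matrices with $\|G_t\|_*\le1$, and let*
$$p(z)=\det\Big(I+\sum_tz_tYG_t^T\Big).$$
*There is a function $h$, holomorphic on a neighborhood of $D=\{z\in\mathbb C^J:\sum_t|z_t|\le\rho\}$, with $h(0)=0$ and $|\partial_th(0)|\le1$ for every $t$, such that*
$$\log|p(z)|\le L+\operatorname{Re}h(z)\qquad\text{for }z\in D.$$

We use this twice. In one variable, it shows that a large error forces large eigenvalues. In many variables, it shows that the eigenvalues cannot be large in every round.

**Lemma 3.** *In every round, $\ d_t/2\le1+9L/\rho+(1+\log L)\Lambda_t$.*

*Proof.* Apply Lemma 2 to $G_t$ alone, so that $p(z)=\prod_l(1+z\lambda_l)$. Let $u=\log|p|-\operatorname{Re}h$, which is at most $L$ on $|z|\le\rho$. By Jensen's formula, its mean on a circle of radius $\tau\le\rho$ is
$$\sum_l\log_+(\tau|\lambda_l|)\in[0,L].$$
Taking $\tau=\rho$ shows that at most $L$ eigenvalues have modulus above $e/\rho$. Call these large and the others small. The moduli of the large eigenvalues sum to at most $\sum_{j\le L}\Lambda_t/j\le(1+\log L)\Lambda_t$.

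Now take $\tau=\rho/e$. The coefficient of $e^{i\theta}$ in the Fourier series of $\log|1+we^{i\theta}|$ is $w/2$ if $|w|\le1$, and $1/(2\bar w)$ if $|w|>1$. Therefore
$$\frac1\pi\int_0^{2\pi}u(\tau e^{i\theta})e^{-i\theta}\,d\theta=\tau\sum_{\rm small}\lambda_l+\sum_{\rm large}\frac1{\tau\bar\lambda_l}-\tau h'(0).$$
Replacing $u$ by $u-L$ leaves the integral unchanged. Since $L-u$ is nonnegative with mean at most $L$, the left side has modulus at most $2L$. The sum over large eigenvalues has at most $L$ terms, each of modulus below one. Hence
$$\Big|\sum_{\rm small}\lambda_l\Big|\le1+3L/\tau\le1+9L/\rho.$$
The claim follows from $d_t/2\le\operatorname{tr}T_t=\sum_l\lambda_l$. ∎

**Lemma 4.** *If the procedure stops after $J$ rounds with $\dim W_J\ge L$, then $\min_t\Lambda_t\le2eL/\rho$.*

*Proof.* Let $n_t=\dim V_t$, $R=\sum_tn_t\in[L,2L]$, and $\eta_t=\rho n_t/R$. Draw $z_t$ independently and uniformly from the circles $|z_t|=\eta_t$. For the polynomial $p$ of Lemma 2, define
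$$\mathcal M_t=\mathbf E\log|p(0,\dots,0,z_t,\dots,z_J)|,\qquad\mathcal M_{J+1}=0.$$
These means are finite because the polynomials are nonzero. Since $\mathbf E\,h(z)=h(0)=0$, Lemma 2 gives $\mathcal M_1\le L$.

For $s>t$, the matrix $T_s$ vanishes on $V_t$. Thus the complex span of $V_t$ is invariant under $I+\sum_{s\ge t}z_sT_s$, which acts on it as $I+z_tT_t$. It follows that
$$p(0,\dots,0,z_t,\dots,z_J)=\det(I+z_tT_t|_{V_t})\cdot\tilde p(z_t,\dots,z_J)$$
for a polynomial $\tilde p$. The first factor equals one at $z_t=0$, so
$$\tilde p(0,z_{t+1},\dots,z_J)=p(0,\dots,0,z_{t+1},\dots,z_J).$$
Subharmonicity in $z_t$ now gives $\mathbf E\log|\tilde p|\ge\mathcal M_{t+1}$.

Every eigenvalue $\lambda$ of $T_t|_{V_t}$ satisfies $\eta_t|\lambda|\ge\eta_t\Lambda_t/j_t\ge\rho\Lambda_t/R$. Jensen's formula for the first factor yields
$$\mathcal M_t\ge n_t\log(\rho\Lambda_t/R)+\mathcal M_{t+1}.$$
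Summing over $t$ gives $L\ge R\log(\rho\min_t\Lambda_t/R)$. The claim follows from $L\le R\le2L$. ∎

The distances $d_t$ are nonincreasing. Apply Lemma 3 in the round supplied by Lemma 4, and restore the scale. Under (2), the procedure returns $X$ with
$$\operatorname{rank}X\le2L,\qquad\|Y-X\|\le\begin{cases}O(L\log L)\,\sigma&\text{in case a},\\O(\sqrt L\log L)\,\sigma&\text{in case b}.\end{cases}\tag{3}$$
This also holds if it stops with $d_t=0$. The procedure itself uses neither $\sigma$ nor $\rho$.

**Removing the dependence on scale and dimension.** Now let $Y$ be arbitrary. If its rank is at most $r$, return it. Otherwise put $\sigma=\mathrm{OPT}_r(Y)>0$. We maintain a matrix $X_0$ of rank at most $r$ and a known $\kappa$ with $\|Y-X_0\|\le\kappa\sigma$. Lemma 1, applied to $Y$, provides a start with $\kappa=4n^5$.

The matrix $Y-X_0$ satisfies (2) with $q=2r$. Run the basic procedure on it to get $X$, and put $X_1=X_0+X$. Then $\operatorname{rank}X_1\le3L$ and
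$$\mathrm{OPT}_r(X_1)\le\|Y-X_1\|+\sigma=O(L\log L)\,\sigma.$$
Applying Lemma 1 to $X_1$ gives a new $X_0$, for which we may take
$$\kappa'=C_1\big(r\log(2r\kappa)\big)^7$$
with $C_1$ absolute. For a sufficiently large absolute $C_0$, we have $\kappa'\le\kappa/2$ whenever $\kappa\ge C_0r^8$. After $O(\log n)$ repetitions we reach $\kappa\le C_0r^8$, which proves the rank-$r$ claim. One further run has $L=O(r\log r)$, and by (3) the matrix $\hat X=X_1$ satisfies parts a and b. ∎

### 3.2 Proof of Theorem 2: reweighting to minimize volume

Write $K=k+1$. The product of the $K$ leading singular values of a matrix is the largest absolute determinant of a $K\times K$ orthogonal compression. Consequently
$$e^{\Phi(A,B)}=\max_{U,V}\frac{|\det(U^TYV)|}{\sqrt{\det(U^TAU)\det(V^TBV)}},\tag{4}$$
where $U\in\mathbb R^{n\times K}$ and $V\in\mathbb R^{m\times K}$ have full column rank. Since $-\log\det$ is convex, so is $\Phi$. Its infimum is finite, because $\operatorname{rank}Y\ge K$ and the two sets are bounded.

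Let $(A,B)$ be the approximate minimizer and put $s_l=s_l(A^{-1/2}YB^{-1/2})$. Definition 3 gives $\|Y-\hat X\|\le s_K$, so it remains to bound $s_K$.

Fix $r\le k$. Write $Y=M+Z$ with $\operatorname{rank}M\le r$ and $\|Z\|=\sigma=\mathrm{OPT}_r(Y)>0$. Choose $A'\in\mathcal A$ and $B'\in\mathcal B$ with
$$\begin{pmatrix}A'&Z/\sigma\\Z^T/\sigma&B'\end{pmatrix}\succeq0.\tag{5}$$

**Lemma 5.** *For every $t>0$,*
$$\Phi(A+tA',B+tB')\le\Phi(A,B)-\sum_{l=r+1}^K\log(1+ts_l/\sigma).$$

*Proof.* The quotient in (4) depends only on the column spaces of $U$ and $V$, so we may assume $U^TAU=V^TBV=I$. Let $y_l$ be the singular values of $U^TYV$. Then $y_l\le s_l$. Write the polar decomposition $U^TZV=OH$, with $O$ orthogonal and $H\succeq0$. Since $U^TMV$ has rank at most $r$, we have $s_l(H)\ge y_{l+r}$ for $l\le K-r$.

Compress (5) by $\operatorname{diag}(U,V)$, multiply by $t$, and add the positive semidefinite matrix $\left(\begin{smallmatrix}I&O\\O^T&I\end{smallmatrix}\right)$. This gives
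$$\begin{pmatrix}U^T(A+tA')U&O(I+tH/\sigma)\\(I+tH/\sigma)O^T&V^T(B+tB')V\end{pmatrix}\succeq0.$$
In a positive semidefinite matrix with square blocks, the squared determinant of the off-diagonal block is at most the product of the determinants of the diagonal blocks. So the denominator in (4), for the pair $(A+tA',B+tB')$, is at least
$$\det(I+tH/\sigma)\ge\prod_{l=r+1}^K(1+ty_l/\sigma).$$
The quotient is therefore at most
$$\prod_{l\le r}y_l\prod_{l=r+1}^K\frac{y_l}{1+ty_l/\sigma}.$$
Each factor increases with $y_l$. Replace $y_l$ by $s_l$ and maximize over $U,V$. ∎

The pair $(A+tA',B+tB')/(1+t)$ is feasible, and dividing by $1+t$ raises $\Phi$ by $K\log(1+t)\le Kt$. Approximate optimality and Lemma 5 give
$$(K-r)\log(1+ts_K/\sigma)\le Kt+\epsilon^2/9.$$
Take $t=\epsilon/(3K)$, and let $x=\frac{\epsilon(1+\epsilon/3)}{3(K-r)}\le\frac{4\epsilon}9$. Using $e^x-1\le x(1+x)$, we get
$$\frac{s_K}\sigma\le\frac{e^x-1}t\le\frac K{K-r}\Big(1+\frac\epsilon3\Big)\Big(1+\frac{4\epsilon}9\Big)\le(1+\epsilon)\frac K{K-r}.$$
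The running time is established in Appendix B. ∎

### 3.3 Proof of Theorem 3: hiding a subspace in the norm

Let $P$ be the orthogonal projection onto a uniformly random $d$-dimensional subspace of $\mathbb R^n$. We use two concentration inequalities. For a fixed unit vector $f$ and $0<\delta<1$, Lemma 2.2 of Dasgupta and Gupta (2003) implies
$$\Pr\big(\tfrac ndf^TPf>1+\delta\big)\le e^{-d\delta^2/8},\qquad\Pr\big(\tfrac ndf^TPf<1-\delta\big)\le e^{-d\delta^2/8}.\tag{6}$$
For a fixed orthogonal matrix $G$ and $x>0$,
$$\Pr\big(|\langle G,P-\tfrac dnI\rangle|>x\big)\le2e^{-cnx^2/d}.\tag{7}$$
To see (7), write $P=OP_0O^T$ with $O$ uniform on $SO(n)$. The function $O\mapsto\langle G,OP_0O^T\rangle$ is $2\sqrt d$-Lipschitz in the Frobenius norm. An $\ell$-Lipschitz function on $SO(n)$ deviates from its mean by more than $x$ with probability at most $2e^{-c'nx^2/\ell^2}$, for an absolute $c'>0$ (Meckes, 2019, Theorem 5.17).

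In each case we construct a reference norm $\|\cdot\|_0$ and a random norm $\|\cdot\|_P$. Every fixed query will have the same answer for both, except with probability at most $1/(2(Q+1))$.

This is enough. Fix the algorithm's coins and run it on the reference norm. That determines at most $Q$ queries and an output $\hat X$, all independent of $P$. With probability at least $1/2$, the run on $\|\cdot\|_P$ is identical and also $\|Y-\hat X\|_P=\|Y-\hat X\|_0$. By averaging, some fixed $P$ has this property with probability at least $1/2$ over the coins.

**Part a.** Take $d=r$, $Y=\frac rnI$ and $Z=Y-P$. The reference norm is the trace-norm. The unit ball of $\|\cdot\|_P$ is the convex hull of the trace-norm ball and $\pm Z$. Since $\|Z\|_{\rm sp}\le1$, this norm and its dual both lie between the spectral norm and the trace-norm. It is therefore a cross norm over Euclidean spaces. Also $\mathrm{OPT}_r(Y)\le\|Z\|_P\le1$.

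Given $X$, choose an orthogonal $G$ with $\langle G,X\rangle=\|X\|_\Sigma$. If $|\langle G,Z\rangle|\le1$, then $G$ lies in the dual ball of $\|\cdot\|_P$, and so $\|X\|_P=\|X\|_\Sigma$. By (7), this fails with probability at most $2e^{-cn/r}$. Finally, every $\hat X$ of rank at most $n/2$ has $\|Y-\hat X\|_\Sigma\ge r/2$.

For Remark 3, replace $\pm Z$ by $\pm tZ$, where $t^2=cn/(r\log(4Q+4))$. The same argument gives ratio at least $rt/2$.

**Part b.** Take $d=r$, $Y=I$ and $\delta^2=8\log(8n(Q+1))/r$. The reference norm is $\|X\|_0=\max_j|Xe_j|_2$. Every $\hat X$ of rank at most $n/2$ has
$$\|I-\hat X\|_0^2\ge\tfrac1n|I-\hat X|_2^2\ge\tfrac12.$$
If $\delta\ge1$, the reference norm itself proves the claim, since there $\mathrm{OPT}_r(I)\le1$.

Otherwise let $Z=I-\frac nrP$. Let the unit ball of $E$ be the convex hull of the Euclidean ball and the points $\pm Ze_j/\delta$, $j\le n$. Define $\|X\|_P=\max_j\|Xe_j\|_E$, the operator norm from $\ell_1$ to $E$. Then $\mathrm{OPT}_r(I)\le\delta$ and $\|\cdot\|_P\le\|\cdot\|_0$.

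Given $X\ne0$, let $f$ be the unit vector along its longest column. If $|f^TZe_j|\le\delta$ for all $j$, then $\|f\|_{E^*}\le1$ and the two norms agree on $X$. We have
$$4f^TZe_j=(f+e_j)^TZ(f+e_j)-(f-e_j)^TZ(f-e_j)$$
and $|f+e_j|_2^2+|f-e_j|_2^2=4$. By (6), the probability of disagreement is at most $4ne^{-r\delta^2/8}=1/(2(Q+1))$. The resulting ratio is at least $1/(\sqrt2\,\delta)$, as claimed.

**Part c.** Take $d=n-r$, $Y=I$ and $\gamma=(1-\epsilon)n/d$. The reference sets are $\{0\preceq A\preceq I\}$, which give the spectral norm. The random sets are
$$\mathcal A=\mathcal B=\{A:0\preceq A\preceq(1-\theta)I+\theta\gamma P\text{ for some }\theta\in[0,1]\}.$$
They contain the reference sets. Since $I-P$ has rank $r$, we have $\mathrm{OPT}_r(I)\le\|P\|_P\le1/\gamma$.

Call a unit vector $f$ good if $\gamma f^TPf\le1$. A good vector satisfies $f^TAf\le1$ throughout $\mathcal A$. By (6), a fixed vector is good except with probability at most $e^{-d\epsilon^2/8}$.

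If the leading left and right singular vectors of $X$ are good, then $\|X\|_P=\|X\|_{\rm sp}$. If a leading eigenvector of $A\succeq0$ is good, then the membership query $A$ receives its reference answer. So a fixed query differs with probability at most $2e^{-d\epsilon^2/8}$. Every singular $\hat X$ has $\|I-\hat X\|_{\rm sp}\ge1$, so the ratio is at least $\gamma$.

In all three parts the bodies involved have inner and outer radii $n^{\pm O(1)}$, so $b=O(\log n)$. ∎

## 4 Comparison to prior work

We know of no earlier efficient algorithm with a dimension-free ratio for all cross norms. We also know of no earlier $1+\epsilon$ guarantee in the max-norm with rank $O(r/\epsilon)$. The closest results concern particular families of norms.

### 4.1 Entrywise norms

Song, Woodruff and Zhong (2017) and Chierichetti et al. (2017) obtained ratios $\mathrm{poly}(r,\log n)$ for entrywise $\ell_1$ and $\ell_p$ error. For $\ell_1$, Mahankali and Woodruff (2021) reach $O(\sqrt r\log^{3/2}r)$ by selecting $O(r\log r\log m)$ columns. For $p>2$, Woodruff and Yasuda (2023) reach $O(r^{1/2-1/p})$ with $O(r\log m)$ columns, and for finite $p$ they reach $1+\epsilon$ at a larger rank. Approximation schemes for fixed rank are given by Ban et al. (2019) and by Anderson, Bakshi and Hopkins (2026).

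These methods exploit a loss that decomposes over entries or columns, and for their own norms they can do better than Theorem 1. Theorem 1b shows that the ratio of Mahankali and Woodruff is attainable in every ideal norm, with a rank independent of the dimensions.

### 4.2 Widths and reduced bases

When $\|X\|=\max_j\|Xe_j\|_E$, the quantity $\mathrm{OPT}_r(Y)$ is the Kolmogorov width of the columns of $Y$ in $E$. DeVore, Petrova and Wojtaszczyk (2013) showed that greedy selection in a Banach space recovers polynomial decay rates of widths up to a loss of roughly $\sqrt r$. They also showed that such a loss is unavoidable for subspaces spanned by elements of the set.

Theorem 3b uses exactly this kind of norm. It shows that, up to a logarithm, the loss is unavoidable for *every* method that evaluates the norm polynomially often. This remains true if the method may output arbitrary subspaces of much larger dimension.

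For Euclidean $E$, convex relaxations of related problems were studied by Varadarajan et al. (2007) and by Deshpande, Tulsiani and Vishnoi (2011). There the best approximation within a subspace is an orthogonal projection, so one can relax the set of projections. Theorem 2 does not need either side to be Euclidean.

### 4.3 Volumes and determinants

Choosing a Euclidean structure by optimizing a determinant is classical (Lewis, 1979). The closest antecedent of $\Phi$ is the program of Nikolov (2015) for the largest simplex problem, which minimizes the product of the longest axes of an enclosing ellipsoid. Our program is two-sided, and Lemma 5 is what connects it to low-rank approximation. The factor $(k+1)/(k+1-r)$ also occurs in column selection for squared Frobenius error (Guruswami and Sinop, 2012).

Goreinov and Tyrtyshnikov (2011) showed that a submatrix of maximal volume gives ratio $(r+1)^2$ for the largest entry error. Extending such pivoting to general spaces requires maximizing a bilinear form over two unit balls. An oracle for a general cross norm does not provide this, and our eigenvector step avoids it.

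Counting eigenvalues of a finite-rank perturbation by applying Jensen's formula to a perturbation determinant is a known technique (Demuth et al., 2015). The passage to a Hilbert–Schmidt operator in Appendix A is the standard argument for square-summability of the eigenvalues of nuclear operators (see König, 1986). Our addition is to generate the operators from dual certificates and to accumulate their eigenvalues across rounds, as in Lemma 4.

The lower bounds hide random points in a convex body, in the manner of Brieden et al. (2001). Part b also uses the advantage of random over deterministic linear approximation from $\ell_2$ to $\ell_\infty$, found by Mathé (1991).

## 5 Summary

We studied relative-error low-rank approximation when the norm is part of the input. Our main findings are:

- Every cross norm admits a ratio independent of dimension and scale. Up to logarithms, the best ratio with polynomially many queries is $r$ in general and $\sqrt r$ for ideal norms. Allowing rank as large as $n/2$ does not improve these worst cases.
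- For the max-norm and all factorization norms, extra rank does help. One convex reweighting followed by an SVD approaches the ratio $(k+1)/(k+1-r)$, which is asymptotically optimal for the class.

Logarithmic gaps remain between Theorems 1 and 3, and the exponent in our rank-$r$ guarantee for cross norms is surely not tight. Theorem 1 is proved in exact arithmetic, and we have not analyzed its numerical stability. The lower bounds apply to classes of norms, so a better trade-off may be possible for the max-norm itself.

## Appendix A: Proof of the Determinant Bound

*Proof (Lemma 2).* Recall that $\|Z\|\le1$, $\|Y\|\le\kappa$ and $\operatorname{rank}M\le q$. Write $G=\sum_tz_tG_t$. Transposes are taken without conjugation.

**Cross norms.** Extend $E$ to $\mathbb C^n$ by $\|x\|=\sup|f^Tx|$, the supremum being over real $f$ with $\|f\|_{E^*}\le1$. This is a complex norm, and real matrices keep their operator norms. By (1), $ZG^T$ has operator norm at most $\sum_t|z_t|$. Hence
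$$h(z)=\operatorname{tr}\log(I+ZG^T),$$
defined by its power series, is holomorphic for $\sum_t|z_t|<1$. It has $h(0)=0$ and $|\partial_th(0)|=|\langle Z,G_t\rangle|\le1$. Moreover,
$$p(z)=e^{h(z)}\det\big(I+(I+ZG^T)^{-1}MG^T\big).$$
On $D$, the matrix $(I+ZG^T)^{-1}MG^T$ has rank at most $q$ and operator norm at most $2\cdot(\kappa+1)/2$. It thus has at most $q$ nonzero eigenvalues, each of modulus at most $\kappa+1$. Therefore
$$\log|p|-\operatorname{Re}h\le q\log(\kappa+2)\le L.$$

**Ideal norms.** We show that $h=0$ works. For real $X$ and $S$,
$$\operatorname{tr}(SXG_t^T)=\langle SX,G_t\rangle\le\|S\|_{E\to E}\|X\|.$$
Since $\|S\|_{E\to E}$ is the maximum of $\operatorname{tr}(Suf^T)$ over $\|u\|_E,\|f\|_{E^*}\le1$, separation shows that $XG_t^T$ lies in $\|X\|$ times the convex hull of these matrices $uf^T$.

Fix $z\in D$. Applying this to $Z$ and $Y$, and merging the resulting lists, we can write
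$$ZG^T=\sum_i\alpha_iu_if_i^T,\qquad YG^T=\kappa\sum_i\beta_iu_if_i^T.$$
Here $u_i,f_i$ are real vectors in the unit balls of $E$ and $E^*$, and the complex coefficients satisfy $\sum_i|\alpha_i|\le\rho$ and $\sum_i|\beta_i|\le\rho$. Append terms with zero coefficients so that the $f_i$ span $\mathbb R^n$. Choose positive weights $w_i\ge|\alpha_i|+|\beta_i|$ with $\sum_iw_i=3\rho$, and give $\mathbb C^n$ the Hilbert norm
$$|x|^2=\sum_iw_i|f_i^Tx|^2.$$

Let $T=ZG^T$. Since $|f_j^Tu_i|\le1$, Cauchy–Schwarz gives
$$|f_j^TTx|\le\sum_iw_i|f_i^Tx|\le\sqrt{3\rho}\,|x|.$$
For any orthonormal basis $v_1,\dots,v_n$ of this Hilbert space, it follows that
$$\sum_l|Tv_l|^2=\sum_jw_j\sum_l|f_j^TTv_l|^2\le9\rho^2.$$
The same argument gives $\sum_l|YG^Tv_l|^2\le9\kappa^2\rho^2$.

Choose the basis so that $MG^Tv_l=0$ for $l>q$. Hadamard's inequality gives
$$|p(z)|\le\prod_l|v_l+YG^Tv_l|.$$
Each factor with $l\le q$ is at most $1+3\kappa\rho$. For $l>q$ we have $YG^Tv_l=Tv_l$, and $\log(1+x)\le x$ gives
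$$\log|v_l+Tv_l|\le\operatorname{Re}\langle Tv_l,v_l\rangle+\tfrac12|Tv_l|^2.$$
Also $|\operatorname{tr}T|\le\rho$, and $\sum_{l\le q}|\langle Tv_l,v_l\rangle|\le3\rho\sqrt q$ by Cauchy–Schwarz. Altogether,
$$\log|p(z)|\le q\log(1+3\kappa\rho)+\rho+3\rho\sqrt q+\tfrac92\rho^2.$$
With $\rho=\sqrt L/10$, the first term is at most $L/2$ by the choice of $L$. Since $1\le q\le L$, the other terms sum to at most $(0.1+0.3+0.045)L<L/2$. ∎

## Appendix B: Solving the Convex Programs

We use two facts from Grötschel, Lovász and Schrijver (1988, Sections 4.3–4.4 and Theorem 4.6.1). Let a convex body in $\mathbb R^N$ have a weak membership oracle, contain a known ball of radius $2^{-\beta}$, and lie in a ball of radius $2^\beta$.

- A linear function of Euclidean norm one can be maximized over it to accuracy $\delta$ in $\mathrm{poly}(N,\beta,\log(1/\delta))$ steps. A small move toward the known center makes the solution exactly feasible.
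- If the body is symmetric, one can compute in $\mathrm{poly}(N,\beta)$ steps a centered ellipsoid that contains it and, when shrunk by a factor $(N+1)\sqrt N\le2N^{3/2}$, is contained in it.

**Lemma 1.** The norms $E$ and $F$ are evaluated by querying rank-one matrices, after normalizing $\|e_1\|_F=1$. The second fact then gives the required Euclidean norms.

**The basic procedure.** Let $Y^\perp$ be obtained by projecting the columns of $Y$ onto $W_{t-1}^\perp$. This changes neither $d_t$ nor the objective in step 2, and $d_t=0$ exactly when $Y^\perp=0$. Otherwise rescale so that $|Y^\perp|_2=1$. Then $2^{-b}\le d_t\le2^b$.

For step 1, maximize $\theta$ over the section of the unit ball consisting of matrices $\theta Y^\perp-X$, with the columns of $X$ in $W_{t-1}$. The optimum is $1/d_t$. For step 2, linear optimization over the unit ball evaluates the dual norm to any accuracy. This gives a weak membership oracle for the dual ball, and we optimize over its section $\{G:G^TW_{t-1}=\{0\}\}$. Accuracy $2^{-b-2}$ suffices in both steps.

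**Theorem 2.** Put $\delta=\epsilon^2/9$ and $\eta=\delta/(4K)$. By (4), $\Phi$ is nonincreasing in the semidefinite order. Replacing $A$ by $(1-\eta)A+\eta2^{-b}I$, and likewise $B$, therefore raises it by at most $-K\log(1-\eta)\le\delta/2$. So we may restrict to $A,B\succeq\eta2^{-b}I$.

The restricted domain contains a ball of radius $2^{-b-2}$ around $(2^{-b-1}I,2^{-b-1}I)$, and $\Phi$ varies on it by at most $K\log(4^b/\eta)$. Applying the first fact to the truncated epigraph of $\Phi$ gives a minimizer to accuracy $\delta/2$ in $\mathrm{poly}(n,b,\log(1/\epsilon))$ steps.
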